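# Stable rays and the number of isolated eigenspaces of parameter-dependent diffusion operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of stochastic collocation for eigenspaces assumes that the eigenspace is isolated, that is, separated from the remaining spectrum at every parameter value. We examine this assumption for the Dirichlet diffusion operator with a scalar coefficient on a bounded Lipschitz domain in dimension $d\ge2$. Suppose that a smooth coefficient has a nonresonant stable closed ray, or is constant between two parallel walls of the domain. We prove that for every large $k$ the $k$th and $(k+1)$th eigenvalues can be made equal by a perturbation that tends to zero in $C^\infty$ as $k\to\infty$. Consequently, an affine expansion around such a coefficient whose terms generate a $C^r$ ball has only finitely many isolated eigenspaces, however small its amplitude. For perturbations small in a Hölder norm of exponent below one, the crossings exist without any geometric assumption. For a cosine expansion on the square with amplitude $\varepsilon$ and sufficiently fast algebraic decay, we show that the largest isolated eigenspace has dimension of exact order $\varepsilon^{-8/5}$.

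## 1 Introduction

Uncertain material data turn a vibration problem into an eigenvalue problem with many parameters. Sparse polynomial methods solve such problems efficiently when the quantity of interest is analytic in the parameters. Andreev and Schwab [1] proved analyticity for eigenvalues that stay simple. Grubišić, Hakula and Laaksonen [11] allowed crossings inside a cluster. They proved that its eigenspace is analytic if the cluster is isolated throughout the parameter domain. A local perturbation theory for multiple eigenvalues is given in [8].

This leaves the question, raised in Example 1 of [11], of which clusters are isolated. The first eigenvalue of a diffusion operator always is [9], and in one space dimension every eigenvalue is. In higher dimensions, Corollary 1 of [11] gives a sufficient condition, which at fixed amplitude holds for only finitely many indices. Its failure does not show that eigenvalues meet. Generic operators have simple spectrum [18], and eigenvalues that approach each other along a path usually separate again without crossing.

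Exact crossings have a long history. Arnold [2] studied their codimension and showed that approximate eigenfunctions need not be close to true ones; see [10] for recent work on his transversality conjecture. Berry and Wilkinson [4] located crossings numerically in the spectra of triangles. Colin de Verdière [7] prescribed finite parts of a spectrum by means of degenerating geometries, and related constructions give arbitrary multiplicities on star-shaped domains [6]. Boulard [5] produced arbitrarily close eigenvalues at some high indices by domain perturbations that are not $C^1$-small. The isolation problem requires more: an exact crossing at each prescribed high index, inside a given small set of smooth coefficients.

**Example 1 (Model problem).** Let $D\subset(0,\pi)^d$, $\sigma>d$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For small $\varepsilon>0$ consider the coefficient
$$
a(x,y)=1+\varepsilon\sum_{\xi\in\mathbb N_0^d}y_\xi\langle\xi\rangle^{-\sigma}\prod_{i=1}^d\cos(\xi_ix_i),\qquad |y_\xi|\le1. \tag{1}
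$$
In decreasing order its terms decay like $m^{-\sigma/d}$. On the square $D=(0,\pi)^2$, the criterion of [11] can certify isolation of the first $k$ eigenvalues only if $k=O(\varepsilon^{-4/3})$; see Remark 3. We will show that for $\sigma>10$ the largest $k$ for which they are isolated has order $\varepsilon^{-8/5}$.

Our main result is that one stable ray suffices to close every sufficiently high spectral gap by a small smooth perturbation (Theorems 2 and 3). It requires no symmetry and no information about the other rays. For expansions that generate a $C^r$ ball, only finitely many eigenspaces are then isolated. Moreover, for all large $k$ the span of the first $k$ eigenfunctions has no continuous basis, so the conclusion of the analytic theory fails together with its hypothesis. With a constant mean coefficient this applies to boxes, L-shaped domains, balls and the dumbbell domain of [11]. The result is analogous to the Bethe–Sommerfeld theorem for periodic Schrödinger operators [13], with the random parameters in place of the quasimomentum.

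The central step, Theorem 1, converts a pair of accurate quasimodes into an exact crossing of prescribed index. Nothing is assumed about the number or spacing of nearby eigenvalues. We use three classical ideas: quasimodes on stable rays [15, 16], the second order effect of small oscillations in a coefficient [17], and the sign change test for a crossing [12]. For the square we also use a gauge transform, a method from periodic spectral theory [14].

Section 2 fixes the setting and Section 3 proves the crossing theorems. Section 4 verifies their hypothesis in concrete cases. Section 5 determines the threshold for the square, and Section 6 lists what remains open.

## 2 Problem formulation

### 2.1 Multiparametric diffusion eigenvalue problems

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and $V=H_0^1(D)$. The $L^2(D)$ norm is written $\|\cdot\|$. Functions are real unless stated otherwise. For a scalar or symmetric matrix field $M$ put
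$$
b_M(u,v)=\int_D M\nabla u\cdot\nabla v\,dx .
$$
For any symmetric form we abbreviate $b(u)=b(u,u)$. A bounded, uniformly positive scalar $a$ defines the Dirichlet operator $B(a)=-\nabla\cdot a\nabla$, with eigenvalues $\mu_1(a)\le\mu_2(a)\le\cdots$. The min-max principle gives
$$
|a'-a|\le\delta a\quad\Longrightarrow\quad|\mu_k(a')-\mu_k(a)|\le\delta\mu_k(a). \tag{2}
$$
For smooth $a$ we have Weyl's law
$$
\mu_k(a)\sim c_d\Big(\int_Da^{-d/2}dx\Big)^{-2/d}k^{2/d},\qquad k\to\infty. \tag{3}
$$

The parametric coefficient is
$$
a(y)=a_0+\sum_{m\ge1}y_ma_m,\qquad y\in\Gamma=[-1,1]^{\mathbb N},\qquad \sum_{m\ge1}\|a_m\|_{L^\infty}<\operatorname{ess\,inf}a_0 . \tag{4}
$$
We call the expansion *rich* if, for some $r\in\mathbb N$, there is a linear map $\psi\mapsto y(\psi)$ on $C^\infty(\overline D)$ such that
$$
\psi=\sum_{m\ge1}y_m(\psi)a_m,\qquad\|y(\psi)\|_{\ell^\infty}\le C\|\psi\|_{C^r}.
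$$
Richness is unaffected by multiplying all $a_m$, $m\geq1$, by a small constant.

**Remark 1.** The expansion (1) is rich if $\overline D\subset(0,\pi)^d$. Indeed, a bounded linear extension of $\psi$ with compact support in the box has cosine coefficients $O(\langle\xi\rangle^{-r}\|\psi\|_{C^r})$, and we may take $r\ge\sigma$. An expansion (4) is also rich if $(a_m)_{m\ge1}$ is an orthonormal basis of a Sobolev space $H^s(D)$ with an equivalent inner product. This is the case for Karhunen–Loève expansions of Matérn covariances.

### 2.2 Isolated eigenspaces

If $\mu_k(a)<\mu_{k+1}(a)$, let $U_k(a)$ be the span of the first $k$ eigenfunctions. We say that *gap $k$ is open* if this inequality holds for all $a=a(y)$, $y\in\Gamma$. Since $\Gamma$ is compact, this is equivalent to isolation of $U_k$ in the sense of [11].

Only finite-dimensional eigenspaces are considered. If the eigenspace with a finite index set $J$ is isolated, then gap $\max J$ is open. Thus there are finitely many isolated eigenspaces exactly when there are finitely many open gaps.

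A *twisted disc of index $k$* is an $L^\infty$-continuous family of uniformly positive coefficients $a_z$, $z\in\mathbb R^2$, $|z|\le1$, with two properties:

- $\mu_k(a_z)<\mu_{k+1}(a_z)$ for $|z|=1$;
- the real vector bundle $U_k(a_z)$ over this circle is not orientable.

The next lemma is a form of the sign change test [12].

**Lemma 1.** *On a twisted disc of index $k$ there is a point with $\mu_k(a_z)=\mu_{k+1}(a_z)$. Moreover, no $k$ continuous $L^2(D)$-valued functions of $z$ form a basis of $U_k(a_z)$ wherever this space is defined.*

*Proof.* Such functions would orient the bundle over the circle. If there were no crossing, the Riesz projections would extend the bundle to the disc, and it would be trivial. ∎

### 2.3 Trapping coefficients

Let $D(\tau)=\{x\in D:\operatorname{dist}(x,\partial D)>\tau\}$. We consider complex functions $g=g_1+\mathrm ig_2$ in the domain of $B(a)$ which satisfy
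$$
\|g\|=1,\qquad\|(B(a)-E)g\|\le E^{-N},\qquad\int_{D(E^{-q})}|\nabla g_1\wedge\nabla g_2|\,dx\ge E^{-q}. \tag{5}
$$
Here $|\zeta\wedge\zeta'|$ is the area spanned by two vectors. The last condition asks that the two real quasimodes overlap with independent gradients.

A positive $a_*\in C^\infty(\overline D)$ is called *trapping* if there are a ball $\omega\subset D$ and $q\in\mathbb N$ such that, for every $N$, one can find sequences with
$$
a^{(n)}\to a_*\ \text{in }C^\infty(\overline D),\qquad E_n\to\infty,\qquad E_{n+1}/E_n\to1,\qquad g^{(n)}=0\ \text{on }\omega,
$$
for which $(a^{(n)},E_n,g^{(n)})$ satisfies (5) for large $n$. Let $\mathcal T$ be the set of positive coefficients in the $C^\infty$-closure of the trapping ones.

## 3 Crossings at high indices

Fix $r,q\in\mathbb N$. Increasing $q$ weakens (5), so we assume $q\ge d$. Let $\mathcal A$ be a bounded subset of $C^\infty(\overline D)$ with a common positive lower bound. Let $a\in\mathcal A$, let $E$ be large, and put $\tau=E^{-q}$.

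We call a quantity *moderate* if it is at most $E^c$ for $E\ge E_0$, where $c$ depends only on $d,r,q$. The threshold $E_0$ may also depend on $D$ and $\mathcal A$. The letter $P$ denotes moderate quantities. It is essential that their exponents do not depend on the number $N$ in (5).

### 3.1 Reduction to finite dimensions

Let $X$ be the span of the eigenfunctions of $B(a)$ with eigenvalues at most $2E$. Forms on $X$ are measured in the $L^2$ operator norm. By (3) and min-max comparison, $\dim X$ is moderate.

For $u\in X$ we have $\|u\|_V\le CE^{1/2}\|u\|$ and $\|B(a)^ju\|\le(2E)^j\|u\|$. Interior elliptic estimates, rescaled to balls of radius $\tau/8$, therefore give
$$
\|u\|_{C^j(D(\tau/8))}\le P\|u\|,\qquad u\in X, \tag{6}
$$
for each fixed $j$.

**Lemma 2.** *There is a moderate number $L$ of functionals $f_1,\dots,f_L$, each of the form $u\mapsto C\partial_iu(x)$ with $x\in D(\tau)$, such that $F=\sum_jf_j^2$ satisfies $\|u\|^2\le F(u)\le P\|u\|^2$ on $X$.*

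*Proof.* Let $p=2d/(d+2)$. The Sobolev and Hölder inequalities give
$$
\|u\|\le C\|\nabla u\|_{L^p(D)}\le C\sup_{D(\tau)}|\nabla u|+C|D\setminus D(\tau)|^{1/d}\|\nabla u\|.
$$
Since $|D\setminus D(\tau)|\le C\tau\le CE^{-d}$, the last term is $O(E^{-1/2})\|u\|$ and can be absorbed. By (6), the supremum can be replaced by a maximum over a net of moderate cardinality, at the cost of a constant factor. The upper bound also follows from (6). ∎

Put $h=b_a-E\|\cdot\|^2$ and $h_\psi=h+b_\psi$. Let $X^\perp\subset V$ be the complement of $X$, which is orthogonal to $X$ both in $L^2$ and for $b_a$. If $|\psi|\le a/4$, then $h_\psi\ge b_a/4$ on $X^\perp$. Hence for $u\in X$ there is a unique $w_\psi u\in X^\perp$ with
$$
h_\psi(u+w_\psi u,v)=0\qquad\forall v\in X^\perp .
$$
The linear map $w_\psi$ depends continuously on $\psi\in L^\infty$. Define the Schur complement
$$
S_\psi(u)=h_\psi(u+w_\psi u)=h(u)+b_\psi(u)+b_\psi(u,w_\psi u),\qquad u\in X. \tag{7}
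$$
The splitting $V=(1+w_\psi)X\oplus X^\perp$ is orthogonal for $h_\psi$. Consequently, if $S_\psi$ is nondegenerate and has $k$ negative eigenvalues, then $\mu_k(a+\psi)<E<\mu_{k+1}(a+\psi)$.

### 3.2 Matrix perturbations from a scalar coefficient

At first order, a scalar perturbation sees only $|\nabla u|^2$. At second order, oscillations distinguish directions [17]. We need this effect with polynomial control in $E$.

**Lemma 3.** *Let $\Lambda'$ and $1/\theta$ be moderate. There is $\rho>0$, with $1/\rho$ moderate, that has the following property. Given finitely many points $x_j\in D(\tau)$ and symmetric matrices $M_j$ with $\sum_j|M_j|\le\Lambda'$, there is $\psi\in C_c^\infty(D)$ such that $\|\psi\|_{C^r}\le E^{-1}$ and*
$$
\Big|S_\psi(u)-h(u)-\rho\sum_jM_j\nabla u(x_j)\cdot\nabla u(x_j)\Big|\le\rho\theta\|u\|^2,\qquad u\in X.
$$
*For fixed points $x_j$, the function $\psi$ depends continuously on the matrices in the $C^r$ norm.*

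*Proof.* Mollify $\sum_jM_j\delta_{x_j}$ at a scale which is a sufficiently high power of $1/E$. By (6) we get a matrix field $M$, supported in $D(\tau/2)$ and with moderate derivatives, for which $b_M$ differs on $X$ from the sum above by at most $\theta/2$. Choose $\chi\in C_c^\infty(D(\tau/8))$, equal to one on $D(\tau/2)$, with moderate derivatives.

Let $\xi_l$ run through the $d^2$ unit vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. The matrices $\xi_l\xi_l^T$ span the symmetric matrices, and their sum is $dI$. Write $M=\sum_lt_l\xi_l\xi_l^T$, where each $t_l(x)$ is a fixed linear function of $M(x)$. Choose a moderate number $c$ with $c\ge1+\sup|t_l|$ for all admissible data, and set
$$
\chi_l=\chi\sqrt{2a(c-t_l)},\qquad\psi_0=cd\chi^2 .
$$
These functions have moderate derivatives, and
$$
\psi_0I-\sum_l\frac{\chi_l^2}{2a}\xi_l\xi_l^T=M. \tag{8}
$$
For a frequency $K\ge1$, to be chosen, put $\eta=K^{-r-1}$ and
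$$
\psi=\eta\sum_l\chi_l\cos(K\xi_l\cdot x)+\eta^2\psi_0 .
$$
In the rest of the proof $P$ is independent of $K$. We have $\|\psi\|_{C^r}\le P/K$ and $\|\psi\|_{L^\infty}\le\eta P$. We take $K$ large enough that $|\psi|\le a/4$.

Let $u\in X$ with $\|u\|=1$. Integrating by parts $r+2$ times and using (6), we get
$$
b_\psi(u)=\eta^2\big(b_{\psi_0}(u)+O(P/K)\big). \tag{9}
$$
Introduce the corrector
$$
w^0=-\frac\eta K\sum_l\frac{\chi_l}{a}(\xi_l\cdot\nabla u)\sin(K\xi_l\cdot x).
$$
It satisfies $\|w^0\|\le\eta P/K$ and $\|w^0\|_V\le\eta P$. With $G_l=\chi_l(\nabla u-(\xi_l\cdot\nabla u)\xi_l)$ we have, uniformly on $D$,
$$
\psi\nabla u+a\nabla w^0=\eta\sum_lG_l\cos(K\xi_l\cdot x)+O(\eta P/K).
$$
Since $G_l\perp\xi_l$, two integrations by parts give, for $v\in V$,
$$
\int_D\cos(K\xi_l\cdot x)\,G_l\cdot\nabla v=\frac1K\int_D\sin(K\xi_l\cdot x)\,\xi_l\cdot\nabla(v\operatorname{div}G_l).
$$
Therefore
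$$
|b_\psi(u,v)+b_a(w^0,v)|\le(\eta P/K)\|v\|_V. \tag{10}
$$

Let $w^1$ be the component of $w^0$ in $X^\perp$. Then $\|w^0-w^1\|_V\le CE^{1/2}\|w^0\|\le\eta P/K$. For $v\in X^\perp$, (10) and $\eta\le1/K$ show that
$$
h_\psi(u+w^1,v)=b_\psi(u,v)+b_a(w^1,v)-E(w^1,v)_{L^2}+b_\psi(w^1,v)=O(\eta P/K)\|v\|_V .
$$
Coercivity on $X^\perp$ now yields $\|w_\psi u-w^0\|_V\le\eta P/K$. Using (10) once more,
$$
b_\psi(u,w_\psi u)=-b_a(w^0)+O(\eta^2P/K)=-\eta^2\sum_l\int_D\frac{\chi_l^2}{2a}(\xi_l\cdot\nabla u)^2+O(\eta^2P/K).
$$
In the last step the oscillating terms are integrated by parts, which is possible because distinct $\xi_l$ are not parallel.

Together with (7)–(9) this gives $S_\psi=h+\eta^2(b_M+O(P/K))$ on $X$. Take $K$ to be a sufficiently high power of $E$ and put $\rho=\eta^2$. Continuity is clear from the formulas. ∎

### 3.3 Closing one gap

**Theorem 1.** *There is $N=N(d,r,q)$ such that the following holds for $a\in\mathcal A$ and $E\ge E_0(D,\mathcal A,r,q)$. Suppose that some $g$ satisfies (5) and that*
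$$
|\mu_k(a)-E|\le E^{-N},\qquad|\mu_{k+1}(a)-E|\le E^{-N}.
$$
*Then there is a twisted disc $a+\psi_z$ of index $k$, continuous in $C^r$, with $\psi_z\in C_c^\infty(D)$ and $\|\psi_z\|_{C^r}\le E^{-1}$.*

*Proof.* For a form on a finite-dimensional space, let $n_-$ and $n_\le$ be the numbers of its negative and nonpositive eigenvalues.

*Step 1: two functionals that separate the quasimodes.* On $X$ the form $h$ has eigenvalues $\mu_j(a)-E$. Replace those of modulus at most $E^{-N/2}$ by zero, and call the resulting form $\tilde h$. Then
$$
\|h-\tilde h\|\le E^{-N/2},\qquad n_-(\tilde h)\le k-1,\qquad n_\le(\tilde h)\ge k+1 .
$$
Let $\tilde g_i$ be the $L^2$ projection of $g_i$ onto $\ker\tilde h$. If $|\mu-E|>E^{-N/2}$, then $\mu/(\mu-E)^2\le2E^{N+1}$. An eigenfunction expansion and (5) thus give $b_a(g_i-\tilde g_i)\le2E^{1-N}$. Replacing $g_i$ by $\tilde g_i$ changes the integral in (5) by $O(E^{1-N/2})$. Hence for $N>2q+2$ there is $x_0\in D(\tau)$ with
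$$
|\nabla\tilde g_1(x_0)\wedge\nabla\tilde g_2(x_0)|\ge E^{-q}/(2|D|).
$$
By (6) there are vectors $\zeta_1,\zeta_2$ of moderate length such that the functionals $\ell_i(u)=\zeta_i\cdot\nabla u(x_0)$ satisfy $\ell_i(\tilde g_j)=\delta_{ij}$. Put
$$
Z=\operatorname{span}\{\tilde g_1,\tilde g_2\},\qquad Y=\{u\in X:\ell_1(u)=\ell_2(u)=0\}.
$$
Then $X=Z\oplus Y$ and $Z\subset\ker\tilde h$, so
$$
n_-(\tilde h|_Y)\le k-1\le n_\le(\tilde h|_Y). \tag{11}
$$

*Step 2: choice of constants.* With the notation of Lemma 2, put $F_i=\sum_{j\le i}f_j^2$ for $0\le i\le L$, and
$$
\gamma=\frac1{4(L+1)\dim X},\qquad\Lambda_0=2\|F\|+1,\qquad\Lambda=2\Lambda_0+\frac{4\Lambda_0^2}\gamma,
$$
$$
T_z=\Lambda\big(z_1(\ell_1^2-\ell_2^2)+2z_2\ell_1\ell_2\big).
$$
The forms
$$
tF-3F_i+T_z,\qquad 1\le t\le2,\quad0\le i\le L,\quad|z|\le1, \tag{12}
$$
are sums of the type treated in Lemma 3, with a common moderate bound $\Lambda'$. Let $\rho$ be given by that lemma for $\theta=\gamma/4$. None of the exponents so far depends on $N$. We may therefore fix $N>2q+2$ so that $E^{-N/2}\le\rho\gamma/4$.

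*Step 3: adjustment of the index.* Consider
$$
H_i=\rho^{-1}\tilde h+tF-3F_i .
$$
Relative to the inner product $F$, each eigenvalue of $H_i|_Y$ equals $t$ plus a number independent of $t$. Over all $i$ there are at most $(L+1)\dim X$ such numbers. We can thus choose $t\in[1,2]$ so that all these eigenvalues have modulus at least $\gamma$. Since $F\ge\|\cdot\|^2$, it follows that $\|(H_i|_Y)^{-1}\|\le1/\gamma$.

By (11) and $0<t<3$,
$$
n_-(H_0|_Y)\le k-1\le n_-(H_L|_Y).
$$
Consecutive forms differ by rank at most one, so $n_-$ changes by at most one at each step. Fix $i$ with $n_-(H_i|_Y)=k-1$ and write $H=H_i$. Let $Y_-$ be the negative spectral subspace of $H|_Y$.

*Step 4: the disc.* Apply Lemma 3 to (12) with these $t$ and $i$. We obtain a continuous family $\psi_z$ of the required size such that
$$
\rho^{-1}S_{\psi_z}=H+T_z+R_z,\qquad\|R_z\|\le\gamma/2 . \tag{13}
$$
Write (13) in blocks for $Z\oplus Y$, using coordinates $c\in\mathbb R^2$ for $c_1\tilde g_1+c_2\tilde g_2\in Z$. The norm of this function is at most $|c|$.

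The form $T_z$ occurs only in the $ZZ$ block. Hence the $YY$ block has $k-1$ negative eigenvalues, is negative definite on $Y_-$, and has an inverse of norm at most $2/\gamma$. The large term $\rho^{-1}\tilde h$ occurs only in the $YY$ block. Hence the $ZZ$ and $ZY$ blocks of $H+R_z$ have norm at most $\Lambda_0$. Eliminating $Y$ leaves the matrix
$$
\Lambda\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix}+\Sigma_z,\qquad\|\Sigma_z\|\le\Lambda_0+\frac{2\Lambda_0^2}\gamma=\frac\Lambda2 . \tag{14}
$$
For $z=(\cos\phi,\sin\phi)$ this matrix has one positive and one negative eigenvalue. So $S_{\psi_z}$ is nondegenerate with $k$ negative eigenvalues, and $\mu_k(a+\psi_z)<E<\mu_{k+1}(a+\psi_z)$ on the circle.

The form (14) is negative on $c(\phi)=(-\sin\frac\phi2,\cos\frac\phi2)$. Let $e(\phi)\in X$ be the vector with $Z$-coordinates $c(\phi)$ that is $S_{\psi_z}$-orthogonal to $Y$. It is continuous in $\phi$, and $e(2\pi)=-e(0)$. Adjoin a fixed basis of $Y_-$ and apply $1+w_{\psi_z}$. The resulting $k$ vectors span a $k$-dimensional space on which $h_{\psi_z}$ is negative definite.

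Orthogonal projection onto $U_k(a+\psi_z)$ is injective on this space, because $h_{\psi_z}$ is positive on the orthogonal complement of $U_k(a+\psi_z)$. We have found a basis of $U_k(a+\psi_z)$, continuous for $\phi\in[0,2\pi]$, in which exactly one vector returns with the opposite sign. The disc is therefore twisted. ∎

### 3.4 Closing all high gaps

**Theorem 2.** *Let $a_*\in\mathcal T$, $r\in\mathbb N$ and $\delta>0$. For every sufficiently large $k$, the set*
$$
\{a\in C^\infty(\overline D):\|a-a_*\|_{C^r}<\delta\}
$$
*contains a $C^r$-continuous twisted disc of index $k$. In particular, for all large $k$ there are coefficients $\tilde a_k$ with $\mu_k(\tilde a_k)=\mu_{k+1}(\tilde a_k)$ and $\tilde a_k\to a_*$ in $C^\infty(\overline D)$.*

*Proof.* It suffices to prove the first statement for trapping $a_*$. The second then follows by a diagonal argument.

Take $N$ from Theorem 1 and the corresponding sequences from Section 2.3. Fix a nonzero $\chi\ge0$ in $C_c^\infty(\omega)$ with $\|\chi\|_{C^r}<\frac13\min(\delta,\inf a_*)$. For large $n$, the coefficients $a^{(n)}+t\chi$, $|t|\le1$, form an admissible set $\mathcal A$. Since $g^{(n)}$ vanishes on $\omega$, it satisfies (5) for each of them with the same $E_n$.

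Given $k$, let $n$ be the first index with $E_n\ge\mu_k(a_*)$. As $k\to\infty$ we have $n\to\infty$ and $E_n/\mu_k(a_*)\to1$. The Weyl constant in (3) is strictly smaller for $a_*-\chi$ than for $a_*$, and strictly larger for $a_*+\chi$. By (2), for large $k$,
$$
\mu_{k+1}(a^{(n)}-\chi)<E_n<\mu_k(a^{(n)}+\chi).
$$
Hence some $a=a^{(n)}+t\chi$ satisfies $\mu_k(a)+\mu_{k+1}(a)=2E_n$. Both eigenvalues then realize the distance from $E_n$ to the spectrum of $B(a)$. By (5), this distance is at most $E_n^{-N}$. Theorem 1 applies, and for large $k$ its disc lies in the required set. ∎

**Corollary 1.** *Suppose that (4) is rich and that $a(y_*)\in\mathcal T$ for some $y_*$ with $\|y_*\|_{\ell^\infty}<1$. Then only finitely many eigenspaces are isolated. For all large $k$, no $k$ continuous functions $\Gamma\to L^2(D)$ form a basis of $U_k(a(y))$ wherever this space is defined.*

*Proof.* Apply Theorem 2 with the exponent $r$ from the definition of richness. If $\delta$ is small, then $z\mapsto y_*+y(a_z-a(y_*))$ lifts the twisted disc continuously to $\Gamma$. Now use Lemma 1. ∎

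## 4 Examples: stochastic diffusion equation

We begin with a standard localization estimate. The notation $O(\nu^{-\infty})$ means $O(\nu^{-j})$ for every $j$.

**Lemma 4.** *Let $\Omega$ be a ball or an interval, and let $\varpi>0$, $\alpha>0$ and $W$ be smooth on $\overline\Omega$. Let $f$ be a normalized Dirichlet eigenfunction of $-\varpi^{-1}\nabla\cdot\varpi\alpha\nabla+\nu^2W$ with eigenvalue $e\le\nu^2(\min W+o(1))$ as $\nu\to\infty$. For each $\delta>0$, the $H^1$ norm of $f$ on $\{W>\min W+\delta\}$ is $O(\nu^{-\infty})$. The bound is uniform over compact families of coefficients.*

*Proof.* Testing the equation with $\chi^2f$ gives
$$
\int\big(\alpha|\nabla(\chi f)|^2+(\nu^2W-e)\chi^2f^2\big)\varpi=\int\alpha|\nabla\chi|^2f^2\varpi .
$$
If $\chi$ is supported in $\{W>\min W+\delta/2\}$, then $\nu^2W-e\ge\delta\nu^2/4$ on its support for large $\nu$. Apply the identity to any finite number of nested cutoffs. Each application gains a factor $C\nu^{-2}$. ∎

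### 4.1 Domains with parallel walls

We say that $a_*$ is *constant between parallel walls* if it is constant on a right cylinder contained in $D$ whose two bases lie in $\partial D$.

**Proposition 1.** *A positive $a_*\in C^\infty(\overline D)$ that is constant between parallel walls belongs to $\mathcal T$.*

*Proof.* After shrinking, moving and scaling, the cylinder is $\Omega\times(0,\pi)$, where $\Omega\subset\mathbb R^{d-1}$ is a ball centered at zero, and $a_*=1$ on it. Write $x=(x',t)$ and $a_s=a_*+s^2|x'|^2$. We show that $a_{1/l}$ is trapping for every $l\in\mathbb N$. Letting $l\to\infty$ then proves the claim.

On functions $f(x')\sin nt$, the differential operator $B(a_s)$ acts through
$$
L_{n,s}=-\nabla'\cdot(1+s^2|x'|^2)\nabla'+n^2(1+s^2|x'|^2).
$$
Let $e_j(n,s)$ be its Dirichlet eigenvalues on $\Omega$. With $x'=n^{-1/2}\zeta$, the operator $n^{-1}(L_{n,s}-n^2)$ becomes
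$$
-\nabla_\zeta\cdot(1+s^2|\zeta|^2/n)\nabla_\zeta+s^2|\zeta|^2\qquad\text{on }\sqrt n\,\Omega .
$$
Its form dominates that of the oscillator $-\Delta+s^2|\zeta|^2$ and converges to it on compactly supported test functions. By min-max,
$$
e_j(n,s)=n^2+n(s\lambda_j+o(1)),
$$
locally uniformly in $s>0$. Here $\lambda_j$ lists the numbers $d-1,d+1,d+3,\dots$ with their oscillator multiplicities. The rescaled normalized eigenfunctions have subsequences converging in $H^1$ to oscillator eigenfunctions. This follows from compactness of the oscillator form domain in $L^2$ and convergence of the energies.

Choose $j$ with $\lambda_j=\lambda_1+2l$. Then
$$
e_1(n+1,s)-e_j(n,s)=2n(1-ls)+o(n).
$$
So there are $s_n\to1/l$ at which these two eigenvalues have a common value $E_n\sim n^2$. Let $f$ and $\tilde f$ be corresponding normalized eigenfunctions. With a fixed $\chi\in C_c^\infty(\Omega)$ equal to one near zero, put
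$$
g_1=\chi f\sin((n+1)t),\qquad g_2=\chi\tilde f\sin nt,
$$
and extend by zero. These functions vanish on a fixed ball and lie in the domain of $B(a_{s_n})$. By Lemma 4 their residuals are $O(n^{-\infty})$ and their norms tend to $\sqrt{\pi/2}$.

Where $\chi=1$, the mixed components of $\nabla g_1\wedge\nabla g_2$ form the vector
$$
n\tilde f\,\nabla'f\;p_+(t)-(n+1)f\,\nabla'\tilde f\;p_-(t),\qquad p_\pm(t)=\tfrac12\big(\sin(2n+1)t\pm\sin t\big).
$$
The functions $p_\pm$ are orthogonal on $(0,\pi)$, and $|p_+|\le1$. Integration against $p_+$ gives
$$
\int_D|\nabla g_1\wedge\nabla g_2|\ge\frac{\pi n}4\int_{\{\chi=1\}}|\tilde f|\,|\nabla'f|\,dx'\ge cn^{3/2}.
$$
The last inequality holds because $f$ rescales to a Gaussian, whose gradient is nonzero almost everywhere, and every rescaled limit of $\tilde f$ is nonzero. The layers of thickness $E_n^{-1}$ at the two bases contribute $O(1)$. After normalization, (5) holds with $q=1$ and any $N$. ∎

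### 4.2 Closed rays

**Proposition 2.** *Let $a_*\in C^\infty(\overline D)$ be positive. Suppose that $a_*=\alpha(\varrho)$, $\varrho=|x-x_0|$, on a shell $\{R_1<\varrho<R_2\}\subset D$ with $R_1>0$. Put $W=\alpha/\varrho^2$ on $[R_1,R_2]$. Assume that $W(R_1)>\min W$, and that either $W(R_2)>\min W$ or the outer sphere lies in $\partial D$. Then $a_*$ is trapping.*

*Proof.* Take $x_0=0$ and $\nu^2=n(n+d-2)$. Let $(E_n,f_n)$, with $f_n>0$, be the first Dirichlet eigenpair of
$$
-\varrho^{1-d}\partial_\varrho\varrho^{d-1}\alpha\partial_\varrho+\nu^2W
$$
on $(R_1,R_2)$. Min-max gives $E_n/\nu^2\to\min W$. Let $\chi\ge0$ vanish near $R_1$, and also near $R_2$ in the first case, and equal one on $\{W\le\min W+\delta\}$ for some $\delta>0$. Let $g$ be the normalization of
$$
\chi(\varrho)f_n(\varrho)\big((x_1+\mathrm ix_2)/\varrho\big)^n,
$$
extended by zero. The last factor is a spherical harmonic of degree $n$. By Lemma 4 the residual is $O(n^{-\infty})$.

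We have $g=|g|e^{\mathrm in\vartheta}$, where $\vartheta$ is the polar angle of $(x_1,x_2)$ and $|g|$ is independent of $\vartheta$. Hence
$$
|\nabla g_1\wedge\nabla g_2|=n|g|\,\big|\nabla|g|\big|\,|\nabla\vartheta|\ge\frac n{2R_2}\big|\nabla|g|^2\big| .
$$
The Poincaré inequality in $W_0^{1,1}(D)$ gives $\int_D|\nabla|g|^2|\ge c$. By Hardy's inequality, the part outside $D(\tau)$ is at most $C\tau\|\nabla g\|^2\le C\tau E_n$. So (5) holds with $q=2$. ∎

A *nonresonant stable closed ray* is a simple closed geodesic $\mathcal C\subset D$ of the metric $a_*^{-1}dx^2$ whose linearized Poincaré map has eigenvalues $e^{\pm\mathrm i\theta_j}$, where $\theta_1,\dots,\theta_{d-1},\pi$ are real and rationally independent.

For such a ray we use Ralston's Gaussian beam construction [15, 16] in the following form. For each $N$ there are $\nu_n=cn+O(1)$ with $c>0$, numbers $E_n\sim\nu_n^2$, and normalized smooth functions $g^{(n)}$ supported in a fixed thin tube around $\mathcal C$, such that $\|(B(a_*)-E_n)g^{(n)}\|\le E_n^{-N}$ for large $n$. Locally near $\mathcal C$,
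$$
g^{(n)}=\nu_n^{(d-1)/4}\beta_ne^{\mathrm i\nu_n\Phi}.
$$
The amplitudes $\beta_n$ are bounded in $C^1$ and bounded away from zero near $\mathcal C$. Along $\mathcal C$, the gradient of the smooth phase $\Phi$ is real, nonzero and tangent, and $\operatorname{Im}\Phi$ vanishes with positive definite transversal Hessian.

**Proposition 3.** *A positive $a_*\in C^\infty(\overline D)$ with a nonresonant stable closed ray is trapping.*

*Proof.* Only the last condition in (5) needs checking. Consider the points whose distance from $\mathcal C$ lies between $\nu_n^{-1/2}$ and $2\nu_n^{-1/2}$. They carry a fixed positive part of the mass of $g=g^{(n)}$. There $\nabla\log|g|$ has a normal component of order $\nu_n^{1/2}$ and a tangential component $O(1)$. Also $\nabla\arg g$ has a tangential component of order $\nu_n$ and a normal component $O(\nu_n^{1/2})$. Thus
$$
|\nabla g_1\wedge\nabla g_2|=|g|^2\,\big|\nabla\log|g|\wedge\nabla\arg g\big|\ge c\nu_n^{3/2}|g|^2
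$$
on this set, and we may take $q=1$. ∎

### 4.3 Application to isolated eigenspaces

**Theorem 3.** *Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain.*

*(a) Suppose that (4) is rich and that $a_*=a(y_*)\in C^\infty(\overline D)$ for some $\|y_*\|_{\ell^\infty}<1$. The conclusions of Corollary 1 hold in each of the following cases: $a_*$ has a nonresonant stable closed ray; $a_*$ is constant between parallel walls; $D$ is a ball and $a_*$ is constant.*

*(b) They hold for the expansion (1) on every such $D$ with $\overline D\subset(0,\pi)^2$, provided that $d=2$ and $2<\sigma<5/2$.*

*(c) For every positive $a_0\in C^\infty(\overline D)$ and $0<\beta<1$, each $C^{0,\beta}$ neighborhood of $a_0$ contains twisted discs of all sufficiently large indices.*

*Proof.* Part (a) follows from Propositions 1–3.

For (b) and (c), suppose first that $a_0$ is constant on a ball $\{|x-x_0|\le2R\}\subset D$. Choose $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=0$ and $\varphi'(0)>2a_0(x_0)/R$. For small $\delta$ put
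$$
\psi_\delta(x)=\delta\varphi\big((|x-x_0|-R)/\delta\big).
$$
For $a_0+\psi_\delta$, the function $W$ of Proposition 2 satisfies $W'(R-\delta)<0<W'(R)$. That proposition, on the interval $[R-\delta,R]$, shows that $a_0+\psi_\delta$ is trapping.

A general smooth $a_0$ can be made constant on such a ball by a cutoff, with a change $O(R^{1-\beta})$ in $C^{0,\beta}$. For fixed $R$ we have $\|\psi_\delta\|_{C^{0,\beta}}=O(\delta^{1-\beta})$. Theorem 2 now proves (c).

In case (b), write the Fourier transform of a radial function with the Bessel function $J_0$ and use $|J_0(t)|\le t^{-1/2}$. Applied to $\psi_\delta$ and to $\Delta\psi_\delta$, this gives
$$
|\hat\psi_\delta(\xi)|\le C\min\big(\delta^2\langle\xi\rangle^{-1/2},\langle\xi\rangle^{-5/2}\big)\le C\delta^{5/2-\sigma}\langle\xi\rangle^{-\sigma}.
$$
For small $\delta$ it follows that $1+\psi_\delta=a(y_*)$ with $\|y_*\|_{\ell^\infty}<1$. Apply Remark 1 and Corollary 1. ∎

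**Remark 2.** The square and the dumbbell of [11] both have parallel walls, so part (a) covers every rich expansion with constant mean on these domains. The two particular expansions used in [11] are not rich. The one on the square is covered by Proposition 4 below. We make no claim about the other.

## 5 The last isolated eigenspace of the square

Let $D=(0,\pi)^2$. For $a=1$ the eigenvalues are $j^2+l^2$, $j,l\in\mathbb N$.

### 5.1 Crossings in one parameter

**Proposition 4.** *Let $w\in C^1[0,\pi]$ be nonconstant. There is $C>0$ such that, for every large $k$, some coefficient $a=1+tw(x_1)$ with $0\le t\le Ck^{-5/8}$ satisfies $\mu_k(a)=\mu_{k+1}(a)$.*

*Proof.* Dividing $a$ by its mean and reparametrizing $t$, we may assume that $w$ has mean zero. Write $\mu_k(1)=\lambda^2\asymp k$ and $T=A\lambda^{-5/4}$, where $A$ will be a large constant. Suppose that there is no crossing at index $k$ for $0\le t\le T$.

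By separation of variables, the spectrum consists of the continuous functions $e_{j,l}(t)$, where $e_{j,l}$ is the $j$th Dirichlet eigenvalue of $-(af')'+l^2af$. By our supposition, the set of pairs with $e_{j,l}(t)\le\mu_k(1+tw)$ is independent of $t$. Choose
$$
l=\lfloor\lambda\rfloor-1,\qquad j=\big\lfloor\sqrt{\lambda^2-l^2}\big\rfloor\asymp\lambda^{1/2}.
$$
Then
$$
e_{j,l}(0)\le\lambda^2<e_{l,j+1}(0)\le\lambda^2+2j+1. \tag{15}
$$
It follows that $e_{j,l}(T)<e_{l,j+1}(T)$. We contradict this by comparing both numbers with $E=l^2+(j+2)^2$.

Let $a=1+Tw$, $n\in\{l,j+1\}$ and $Q=E-n^2a$. For large $\lambda$ we have $Q>0$. The modified Prüfer angle solves
$$
\vartheta'=\sqrt{Q/a}+\frac{(aQ)'}{4aQ}\sin2\vartheta,\qquad\vartheta(0)=0 .
$$
By Sturm's oscillation theorem, the number of $i$ with $e_{i,n}(T)\le E$ is $\lfloor\vartheta(\pi)/\pi\rfloor$. Note that
$$
Q/a=E-n^2-ETw+O(ET^2).
$$

For $n=j+1$ the term linear in $w$ integrates to zero, and
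$$
\vartheta(\pi)/\pi=\sqrt{l^2+2j+3}+O(\lambda T^2+T)>l .
$$
Thus $e_{l,j+1}(T)\le E$.

For $n=l$ put $\beta=ET/(j+2)^2\asymp A\lambda^{-1/4}$. Expanding the square root to second order gives
$$
\vartheta(\pi)/\pi=j+2-\frac{(j+2)\beta^2}{8\pi}\int_0^\pi w^2+O(j\beta^3+\beta).
$$
Here $(j+2)\beta^2\ge cA^2$, while the error tends to zero for fixed $A$. If $A$ is large enough, the right-hand side is below $j$ for all large $k$. Thus $e_{j,l}(T)>E$, which is the desired contradiction. ∎

**Remark 3.** Inequality (15) contains the Bambah–Chowla estimate [3], namely $\mu_{k+1}(1)-\mu_k(1)=O(k^{1/4})$. For (1), Corollary 1 of [11] requires a gap of at least $c\varepsilon k$. It can therefore apply only when $k=O(\varepsilon^{-4/3})$.

### 5.2 Isolation in a countable number of parameters

We first treat Schrödinger operators on the torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$.

**Proposition 5.** *Let $s>8$. There is $c>0$ such that, for every large $\lambda$, some $E\in[\lambda^2,2\lambda^2]$ lies outside the spectrum of $-\Delta+Q$ on $\mathbb T^2$ for all real $Q$ with*
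$$
\hat Q(0)=0,\qquad|\hat Q(\xi)|\le c\lambda^{3/4}|\xi|^{-s}\quad(\xi\neq0).
$$

*Proof.* Put $v=c\lambda^{3/4}\ge1$. The constants $C$ below depend only on $s$. We regard operators as matrices on the complex space $\ell^2(\mathbb Z^2)$, with $H_0=\operatorname{diag}(|p|^2)$.

*Step 1: a weight.* For $p\in\mathbb R^2$ and $\xi\in\mathbb Z^2\setminus\{0\}$ define
$$
z_\xi(p)=\frac{p\cdot\xi}{|\xi|},\qquad W_\xi(p)=\frac{v^2}{z_\xi(p)^2+v},\qquad W(p)=\sup_\xi|\xi|^{-4}W_\xi(p)\le v .
$$
Each $W_\xi$, and hence also $W$, satisfies
$$
W(p')\le(1+|p-p'|)^2W(p),\qquad|\log W(p)-\log W(p')|\le v^{-1/2}|p-p'| . \tag{16}
$$
Write $\Omega_{pp'}=\sqrt{W(p)W(p')}$. If $\tilde p$ is within distance $n$ of both $p$ and $p'$, then
$$
W_\xi(\tilde p)\le|\xi|^4(1+n)^2\Omega_{pp'}. \tag{17}
$$

*Step 2: a gauge transform.* Let $f(z)=z/(z^2+v)$, so that $|f|\le v^{-1/2}$ and $|f'(z)|\le(z^2+v)^{-1}$. With $\xi=p-p'$ and $m=(p+p')/2$, set
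$$
A_{pp'}=\frac{\hat Q(\xi)}{2|\xi|}f(z_\xi(m))\quad(p\ne p'),\qquad A_{pp}=0 .
$$
The operator $A$ is bounded and skew-adjoint. Since $|p|^2-|p'|^2=2|\xi|z_\xi(m)$, the operator $R=Q+[A,H_0]$ has entries $\hat Q(\xi)v/(z_\xi(m)^2+v)$ and zero diagonal. By (16) and (17),
$$
|R_{pp'}|\le C|\xi|^{6-s}\Omega_{pp'},\qquad|[A,W]_{pp'}|\le C|\xi|^{1-s}\Omega_{pp'},
$$
where $W$ also denotes the diagonal operator. Furthermore,
$$
[A,Q]_{pp'}=\sum_{\xi+\zeta=p-p'}\frac{\hat Q(\xi)\hat Q(\zeta)}{2|\xi|}\Big(f\big(z_\xi(m+\tfrac\zeta2)\big)-f\big(z_\xi(m-\tfrac\zeta2)\big)\Big),
$$
with $\xi,\zeta\neq0$. The mean value theorem and (17) give
$$
|[A,Q]_{pp'}|\le C\,\Omega_{pp'}\sum_{\xi+\zeta=p-p'}|\xi|^{5-s}|\zeta|^{3-s}.
$$
Since $s>8$, Schur's test shows that each of the self-adjoint operators $R$, $[A,W]$ and $[A,Q]$ lies between $-CW$ and $CW$. The bound for $[A,W]$ and Gronwall's inequality imply $e^{tA}We^{-tA}\le CW$ for $0\le t\le1$.

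Because $[A,H_0]$ is bounded, $e^{tA}$ preserves the domain of $H_0$. Differentiating $e^{tA}(H_0+tQ)e^{-tA}$ yields
$$
e^A(H_0+Q)e^{-A}=H_0+\mathcal R,\qquad\mathcal R=\int_0^1e^{tA}(R+t[A,Q])e^{-tA}\,dt .
$$
Thus $\pm\mathcal R\le C_0W$, with $C_0$ depending only on $s$. Suppose that
$$
\big||p|^2-E\big|\ge2C_0W(p)\qquad\forall p\in\mathbb Z^2 . \tag{18}
$$
Then $|H_0-E|^{-1/2}\mathcal R|H_0-E|^{-1/2}$ has norm at most $1/2$, so $E$ is not in the spectrum. Condition (18) does not depend on $Q$.

*Step 3: the excluded energies.* If $E\in[\lambda^2,2\lambda^2]$ violates (18), then $||p|^2-E|<2C_0|\xi|^{-4}W_\xi(p)$ for some $\xi$ and some $|p|\le2\lambda$. Fix $\xi$ and put $Z=v^{2/3}|\xi|^{-5/3}$.

First consider points with $|z_\xi(p)|\le Z$. The coordinate of $p$ perpendicular to $\xi$ lies in $|\xi|^{-1}\mathbb Z$, so it takes at most $C\lambda|\xi|$ values. Its square is within $Z^2$ of $|p|^2$. These points exclude a set of energies of measure at most
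$$
C\lambda|\xi|\big(Z^2+|\xi|^{-4}v\big)\le C\lambda v^{4/3}|\xi|^{-7/3}.
$$
For the remaining points, note that a strip of unit width contains at most $C\lambda$ lattice points with $|p|\le2\lambda$. They exclude a set of measure at most
$$
C\lambda|\xi|^{-4}\sum_{i\ge0}\frac{v^2}{(Z+i)^2+1}\le C\lambda|\xi|^{-4}\frac{v^2}Z=C\lambda v^{4/3}|\xi|^{-7/3}.
$$
The sum over $\xi$ is at most $C\lambda v^{4/3}=Cc^{4/3}\lambda^2$. For small $c$ this is less than $\lambda^2/2$, so some $E$ satisfies (18). ∎

**Theorem 4.** *Consider (1) on $D=(0,\pi)^2$ with $\sigma>10$. For all sufficiently small $\varepsilon>0$ there is a largest index $k_{\max}(\varepsilon)$ whose gap is open, and*
$$
c\,\varepsilon^{-8/5}\le k_{\max}(\varepsilon)\le C\,\varepsilon^{-8/5},
$$
*with positive constants depending only on $\sigma$.*

*Proof.* The upper bound is Proposition 4 with $w=\cos x_1$.

For the lower bound, observe that $a=a(y)$ is even and periodic in each variable. A Dirichlet eigenfunction $u$ with eigenvalue $\mu$ therefore extends to $\mathbb T^2$ by odd reflections. The function $\tilde u=\sqrt a\,u$ solves
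$$
-\Delta\tilde u+(V_a-\mu/a)\tilde u=0,\qquad V_a=\frac{\Delta\sqrt a}{\sqrt a}. \tag{19}
$$
For $s>2$, the norm $\|f\|_{(s)}=\sup_\xi\langle\xi\rangle^s|\hat f(\xi)|$ satisfies $\|fg\|_{(s)}\le C\|f\|_{(s)}\|g\|_{(s)}$. Since $\|a-1\|_{(\sigma)}\le C\varepsilon$, power series expansions give
$$
\|1/a-1\|_{(\sigma)}+\|V_a\|_{(\sigma-2)}\le C\varepsilon .
$$

Let $\lambda=c'\varepsilon^{-4/5}$, and take $E$ from Proposition 5 with $s=\sigma-2$. Define $\mu(y)$ by requiring that
$$
Q=E+V_a-\mu(y)/a
$$
have mean zero. Then $\mu(y)$ is continuous, $\mu(0)=E$, and $|\hat Q(\xi)|\le C\varepsilon\lambda^2|\xi|^{-s}$ for $\xi\neq0$. For small $c'$ this is the bound required in Proposition 5. By (19), $\mu(y)$ is never an eigenvalue of $B(a(y))$.

As $\Gamma$ is connected, the number $k$ of eigenvalues below $\mu(y)$ is constant, and gap $k$ is open. Evaluating at $y=0$ gives $k\asymp E\asymp\varepsilon^{-8/5}$. ∎

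## 6 Conclusions and future prospects

For rich expansions in two or more dimensions, a nonresonant stable closed ray, or a constant coefficient between parallel walls, confines isolated eigenspaces to a finite part of the spectrum. Beyond that part, enlarging a cluster cannot restore isolation, and the span of the first $k$ eigenfunctions has no continuous basis. For the smooth cosine model on the square, the last isolated eigenspace has dimension of order $\varepsilon^{-8/5}$. The analytic theory of [11] thus applies to larger eigenspaces than its sufficient condition can certify.

We have not removed the geometric hypothesis for perturbations that are small in every $C^r$. If all rays are unstable, the quasimodes (5) should not be expected to exist, and our argument gives only the results for rougher perturbations in Theorem 3(b) and (c). It also remains open how the last isolated index depends on the amplitude for other domains, and whether a fixed finite number of parameters suffices when the variables do not separate.
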